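# An Alternating Direction Method for Structured Variational Inequalities That Evaluates Each Separable Block Logarithmically Often

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study linearly constrained variational inequalities over a product of compact convex sets. The mapping is the sum of a Lipschitz monotone mapping and a bounded, block separable monotone mapping. Decomposition methods solve a small variational inequality in every block at every iteration. We show that, if only the sum of the errors has to be small, the whole sequence of these subproblems costs the same order of function values as one of them. This yields an alternating direction method with an $O(1/k)$ ergodic rate, whose step size does not depend on the separable part, and which evaluates a block of dimension $n_i$ only $O(n_i\log k)$ times in $k$ iterations. No deterministic method can improve the order of the number of block values or, in high dimension, of matrix-vector products. Blocks are evaluated one at a time, and small auxiliary convex programs that need no function values are assumed to be solved exactly.

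**Keywords.** Variational inequalities; Alternating direction method; Cutting planes; Oracle complexity.

**AMS Subject Classification:** 90C33, 90C25, 90C60

## 1 Introduction

Let $\mathcal X_i\subset\mathcal R^{n_i}$, $i=1,\dots,N$, be compact convex sets with product $\mathcal X\subset\mathcal R^n$, and let

$$f(x)=g(x)+h(x),\qquad h(x)=(h_1(x_1),\dots,h_N(x_N)),\tag{1}$$

where $g$ is monotone and Lipschitz continuous, and each $h_i$ is monotone and bounded. Given $A\in\mathcal R^{m\times n}$ and $b\in\mathcal R^m$, we look for $x^*\in S$ with

$$(x-x^*)^\top f(x^*)\ge0,\quad\forall x\in S,\tag{2}$$

where $S=\{x\in\mathcal X\mid Ax=b\}$ or $S=\{x\in\mathcal X\mid Ax\ge b\}$. With a multiplier in $\mathcal Y=\mathcal R^m$ or $\mathcal Y=\mathcal R^m_+$, respectively, we obtain the problem VI$(F,\mathcal U)$:

$$u^*\in\mathcal U,\qquad (u-u^*)^\top F(u^*)\ge0,\quad\forall u\in\mathcal U,\tag{3}$$

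where

$$u=\begin{pmatrix}x\\y\end{pmatrix},\qquad F(u)=\begin{pmatrix}f(x)-A^\top y\\Ax-b\end{pmatrix},\qquad\mathcal U=\mathcal X\times\mathcal Y.$$

We allow any nonempty closed convex $\mathcal Y$. The case of most interest has many small blocks whose values are expensive, such as the local laws of the components of a large system.

Decomposition methods go back to Gabay and Mercier [1,2]. At every iteration they solve small variational inequalities (sub-VIs), and this is their main cost. He and Zhou [3], Han [4] and Liu [5] replaced the sub-VIs by projections and function values. Explicit methods of this kind need continuity properties of $h$ and evaluate every block at every iteration. Inexact methods [7] keep the sub-VIs and solve each one to a prescribed tolerance. Sliding methods and their relatives [8–11] count the local and the coupling operations separately, but their number of local evaluations is still a power of $1/\varepsilon$ at accuracy $\varepsilon$.

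Cutting plane methods [12] have logarithmic dependence on $\varepsilon$, but pay for the full dimension. The closest result to ours is that of Dong, Jiang, Lee, Padmanabhan and Ye [13]. For convex minimization they need $\tilde O(\sum_i n_i\log(1/\varepsilon))$ block subgradients in total. Their method works with the whole affine constraint set explicitly, and it does not treat monotone mappings. Table 1 compares the counts.

**Table 1:** Dependence of the cost on $\varepsilon$ and on the dimensions.

| Approach | Products with $A$, $A^\top$ | Values of $h_i$ | Extra condition |
|---|---|---|---|
| Explicit projection steps [6] | $O(1/\varepsilon)$ | $O(1/\varepsilon)$ | $h$ Lipschitz |
| Sliding [9,10] | $O(1/\varepsilon)$ | $O(1/\varepsilon^2)$ | convex program |
| Cutting planes in every sub-VI | $O(1/\varepsilon)$ | $O(n_i\varepsilon^{-1}\log\frac1\varepsilon)$ | none |
| Cutting planes on (3) [12] | $O((n+m)\log\frac1\varepsilon)$ | $O((n+m)\log\frac1\varepsilon)$ | $\mathcal Y$ bounded |
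| Dong et al. [13] | $A$ given explicitly | $\tilde O(n\log\frac1\varepsilon)$, summed over $i$ | convex program |
| This paper | $O(1/\varepsilon)$ | $O(n_i\log\frac1\varepsilon)$ for every $i$ | none |

Our starting point is that the convergence proof of a decomposition method uses the sub-VIs only through a sum of inequalities at one fixed test point. Theorem 3.1 keeps this sum below any $\delta>0$, for all test points and for any $k$ sub-VIs whose mappings are $h_i$ plus known bounded affine monotone terms. It uses $O(n_i\log(k/\delta))$ values of $h_i$ altogether.

We then insert this procedure into the prediction step of Liu's method [5]. The resulting method attains the last row of Table 1, where the other data of the problem enter the count of block values only through the logarithm. The price is additional arithmetic: each block solves explicit convex programs in $O(n_i^2)$ variables.

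Section 2 collects definitions and two lemmas on inscribed ellipsoids. Section 3 presents the method and its analysis. Section 4 contains lower bounds and two examples, and Section 5 concludes.

## 2 Preliminaries

Norms without a subscript are Euclidean. The projection $P_{\mathcal K}$ onto a nonempty closed convex set $\mathcal K$ is nonexpansive and satisfies

$$(v-P_{\mathcal K}[v])^\top(z-P_{\mathcal K}[v])\le0,\quad\forall z\in\mathcal K.\tag{4}$$

**Definition 2.1.** A mapping $g$ is monotone on $\mathcal K$ if $(x-v)^\top(g(x)-g(v))\ge0$ for all $x,v\in\mathcal K$. It is $L$-Lipschitz on $\mathcal K$ if $\|g(x)-g(v)\|\le L\|x-v\|$ for all $x,v\in\mathcal K$.

Given $u^0=(x^0,y^0)\in\mathcal U$ and $R_x,R_y>0$, we measure the error of $\bar u\in\mathcal U$ by

$$\operatorname{Gap}(\bar u)=\sup\{F(u)^\top(\bar u-u)\mid u\in\mathcal U,\ \|x-x^0\|\le R_x,\ \|y-y^0\|\le R_y\}.\tag{5}$$

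When $f$ is Lipschitz continuous we also use the residual $e(u)=u-P_{\mathcal U}[u-F(u)]$, whose zeros are the solutions of (3).

For $c\in\mathcal R^p$ and a symmetric positive definite matrix $B$, write $E(c,B)=\{c+B\xi\mid\|\xi\|\le1\}$. For a closed convex cone $\mathcal C\subset\mathcal R^p$ with nonempty interior and a linear form $\sigma$, define

$$\Phi(\mathcal C,\sigma)=\sup\{\ln\det B-\sigma(c)\mid E(c,B)\subset\mathcal C\}.\tag{6}$$

Here a concave function of $(c,B)$ is maximized over a convex set. As a supremum of affine functions, $\Phi(\mathcal C,\cdot)$ is convex and lower semicontinuous.

**Lemma 2.1.** (a) $\Phi(\mathcal C,\sigma)$ is finite if and only if $\sigma>0$ on $\mathcal C\setminus\{0\}$. In that case the upper level sets of problem (6) are compact, and $\Phi(\mathcal C,\cdot)$ is finite and continuous near $\sigma$.

(b) For a nonsingular matrix $J$, $\Phi(J\mathcal C,\sigma)=\Phi(\mathcal C,\sigma\circ J)+\ln|\det J|$. In particular, $\Phi(\mathcal C,a\sigma)=\Phi(\mathcal C,\sigma)-p\ln a$ for $a>0$.

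**Proof.** Suppose $\sigma(z)\le0$ for some nonzero $z\in\mathcal C$, and let $E(c,B)\subset\mathcal C$. For $a>0$, a comparison of support functions gives

$$E\big(c+az,(B^2+a^2zz^\top)^{1/2}\big)\subset E(c,B)+[0,2a]z\subset\mathcal C.$$

Letting $a\to\infty$ shows that $\Phi(\mathcal C,\sigma)=\infty$.

Otherwise, $\sigma(z)\ge\gamma\|z\|$ on $\mathcal C$ for some $\gamma>0$. If $E(c,B)\subset\mathcal C$ and $\|\xi\|\le1$, then

$$2\|B\xi\|\le\|c+B\xi\|+\|c-B\xi\|\le2\sigma(c)/\gamma.$$

Thus $\|B\|$ and $\|c\|$ are at most $\sigma(c)/\gamma$, and the objective is at most $p\ln(\sigma(c)/\gamma)-\sigma(c)$. On an upper level set, $c$ and $B$ are therefore bounded and $\det B$ is bounded away from zero, so this set is compact. The forms that are positive on $\mathcal C\setminus\{0\}$ make up an open set, and a finite convex function is continuous there.

Part (b) holds because $J$ maps ellipsoids to ellipsoids and multiplies volumes by $|\det J|$. ∎

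The next lemma adds a linear term to the volume inequality behind the method of inscribed ellipsoids [15].

**Lemma 2.2.** Let $(c,B)$ attain the supremum in (6). Let $\mathcal C'\subset\mathcal C$ be a closed convex cone with nonempty interior such that $c\notin\mathcal C'$. Then

$$\Phi(\mathcal C',\sigma)\le\Phi(\mathcal C,\sigma)-\ln(9/8).$$

**Proof.** Let $E(c',B')\subset\mathcal C'$. The map $z\mapsto B^{-1}(z-c)$ sends $E(c,B)$ to the unit ball and $E(c',B')$ to some $E(a,Q)$ with $\det Q=\det B'/\det B$. Let $\omega$ be the smallest eigenvalue of $Q$. Since $0\notin E(a,Q)$, we have $a^\top Q^{-1}a\ge\omega\|Q^{-1}a\|^2\ge\omega$.

Translate the convex hull of these two images by $-a/2$. Its support function at $\xi$ is

$$s=\max\{\|\xi\|-\theta,\ \|Q\xi\|+\theta\},\qquad\theta=a^\top\xi/2.$$

Adding and multiplying the inequalities $s+\theta\ge\|\xi\|$ and $s-\theta\ge\|Q\xi\|$, we get

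$$s\ge\tfrac12\|(I+Q)\xi\|,\qquad s^2\ge\xi^\top(Q+aa^\top/4)\xi.$$

So the hull contains $E(a/2,Q_1)$ and $E(a/2,Q_2)$, where $Q_1=(I+Q)/2$ and $Q_2=(Q+aa^\top/4)^{1/2}$. Moreover,

$$\frac{(\det Q_1)^2}{\det Q}\ge\frac{(1+\omega)^2}{4\omega},\qquad\frac{(\det Q_2)^2}{\det Q}=1+\frac{a^\top Q^{-1}a}4\ge1+\frac\omega4.$$

The first ratio is at least $9/8$ if $\omega\le1/2$, and the second is at least $9/8$ if $\omega\ge1/2$. Hence $\mathcal C$ contains an ellipsoid $E((c+c')/2,B'')$ with $(\det B'')^2\ge\frac98\det B\det B'$. It follows that

$$2\Phi(\mathcal C,\sigma)\ge\Phi(\mathcal C,\sigma)+\ln\det B'-\sigma(c')+\ln(9/8).$$

Taking the supremum over $(c',B')$ finishes the proof. ∎

The following assumptions hold in the rest of the paper.

**Assumptions.**

- Each $\mathcal X_i$ is a known compact convex set with nonempty interior, and $\|x_i\|_1\le D$ on $\mathcal X_i$.
- Each $h_i$ is monotone on $\mathcal X_i$,  and $\|h_i(x_i)\|_\infty\le M$ there, for a known $M>0$. It need not be continuous.
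- $g$ is monotone and $L$-Lipschitz on $\mathcal X$. The numbers $L$ and $\|A\|$, or upper bounds for them, are known and are not both zero.
- The mappings $g,h_1,\dots,h_N$ can be evaluated separately. Convex programs with explicitly known data, including projections onto $\mathcal X$ and $\mathcal Y$, are solved exactly.

## 3 Main results

We begin with a single block and drop its index. Until the end of Remark 3.1, $\mathcal X\subset\mathcal R^\nu$ and $h$ stand for $\mathcal X_i$ and $h_i$.

The sub-VI associated with a known affine monotone mapping $G$ has the mapping $h+G$. An exact solution $x$ satisfies

$$(h(v)+G(x))^\top(x-v)\le0,\quad\forall v\in\mathcal X.\tag{7}$$

The left side becomes linear in the test point if we represent $v$ by

$$\hat v=(1,\ v,\ h(v),\ v^\top h(v))\in\mathcal R^{2\nu+2}.$$

Write a general point of this space as $z=(t,v,w,s)$, and define, for $x,q\in\mathcal X$,

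$$\begin{aligned}
\ell_x(z)&=w^\top x-s+G(x)^\top(tx-v),\\
\mathcal H_q&=\{z\mid s\ge w^\top q+h(q)^\top(v-tq)\},\\
\mathcal C_0&=\{t(1,v,w,s)\mid t\ge0,\ v\in\mathcal X,\ \|w\|_\infty\le M,\ -MD\le s\le7MD\}.
\end{aligned}$$

Let $\mathcal C_*$ be defined like $\mathcal C_0$, but with $3MD\le s\le7MD$. Forming $\mathcal H_q$ takes one value of $h$. The form $\ell_x$ and the cones $\mathcal C_0,\mathcal C_*$ take none.

**Lemma 3.1.** For $q,v,x\in\mathcal X$ the following hold.

(a) $\mathcal C_*\subset\mathcal H_q$ and $\hat v\in\mathcal C_0\cap\mathcal H_q$. The number $\ell_x(\hat v)$ equals the left side of (7).

(b) For $z\in\mathcal C_0$ with first coordinate $t$, the function $x\mapsto\ell_x(z)$ is convex, and $-\ell_x(z)\le(8MD+2D\|G(x)\|_\infty)\,t$.

(c) If $z=t(1,q,w,s)$ and $\ell_q(z)>0$, then $z\notin\mathcal H_q$.

**Proof.** (a) For $\|w\|_\infty\le M$ we have $w^\top q+h(q)^\top(v-q)\le3MD$, so $\mathcal C_*\subset\mathcal H_q$. The inclusion $\hat v\in\mathcal H_q$ reads $(h(v)-h(q))^\top(v-q)\ge0$. The other claims follow by substitution.

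(b) The function $G(x)^\top x$ is convex and $t\ge0$. The bound follows from the definition of $\mathcal C_0$.

(c) Here $\ell_q(z)=t(w^\top q-s)$, whereas $z\in\mathcal H_q$ means $ts\ge tw^\top q$. ∎

By part (c), we can recognize that a value of $h$ will cut off a given point before computing that value. The following procedure evaluates $h$ only in this situation.

**Algorithm 3.1 Block Procedure with Tolerance $\delta>0$**

The procedure stores a cone $\mathcal C$ and a linear form $\sigma$, and keeps them from one call to the next. Before the first call, $\mathcal C=\mathcal C_0$ and $\sigma(z)=\delta t$.

**Step 0:** Receive an affine monotone mapping $G$ and a weight $\lambda>0$. Set $\eta:=\lambda$ and $a:=0\in\mathcal R^\nu$.

**Step 1:** Let $\Psi(\alpha)=\min_{x\in\mathcal X}\Phi(\mathcal C,\sigma-\alpha\ell_x)$. Take the largest $\alpha\in[0,\eta]$ with $\Psi(\alpha)\le\Phi(\mathcal C,\sigma)+1/60$. Find a saddle point $(x;c,B)$ of

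$$\mathcal L(x;c,B)=\ln\det B-\sigma(c)+\alpha\ell_x(c),$$

minimizing over $x\in\mathcal X$ and maximizing over $E(c,B)\subset\mathcal C$.

**Step 2:** If $\Psi(\alpha)>\Phi(\mathcal C,\sigma)$, write $c=t(1,q,w,s)$, evaluate $h(q)$, and set $\mathcal C:=\mathcal C\cap\mathcal H_q$.

**Step 3:** Set $\sigma:=\sigma-\alpha\ell_x$, $a:=a+\alpha x$ and $\eta:=\eta-\alpha$. If $\eta>0$, go to Step 1. Otherwise return $a/\lambda$.

We call one execution of Steps 1–3 a *pass*.

**Lemma 3.2.** Every pass is well defined and keeps $\Phi(\mathcal C,\sigma)$ finite. A pass without an evaluation ends the call and does not increase $\Phi(\mathcal C,\sigma)$. A pass with an evaluation decreases $\Phi(\mathcal C,\sigma)$ by at least $1/10$.

**Proof.** By Lemma 3.1(a), $\mathcal C$ always contains $\mathcal C_*$ and so has nonempty interior. By Lemma 2.1(a), $\Phi(\mathcal C,\sigma)$ is finite initially. Suppose that it has the finite value $\Phi_0$ at the start of a pass.

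The function $(\alpha,x)\mapsto\Phi(\mathcal C,\sigma-\alpha\ell_x)$ is lower semicontinuous on the compact set $[0,\eta]\times\mathcal X$, and $\Psi(0)=\Phi_0$. Therefore the largest admissible $\alpha$ exists, and so does a minimizer $x$ for $\Psi(\alpha)$.

The function $\mathcal L$ is continuous, convex in $x$ and concave in $(c,B)$, and $\mathcal X$ is compact. By Sion's minimax theorem [17],

$$\Psi(\alpha)=\sup_{c,B}\ \min_{x'\in\mathcal X}\mathcal L(x';c,B).$$

The inner minimum is upper semicontinuous. It is bounded above by $\mathcal L(x;\cdot,\cdot)$, which has compact upper level sets by Lemma 2.1(a). So the supremum is attained and a saddle point exists.

If $\alpha<\eta$, then $\Psi(\alpha)=\Phi_0+1/60$, since otherwise the continuity in Lemma 2.1(a) would allow a larger $\alpha$. Thus a pass without an evaluation has $\alpha=\eta$, and it ends with the value $\Psi(\alpha)\le\Phi_0$.

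Now consider a pass with an evaluation. The center $c$ is interior to $\mathcal C_0$, so $t>0$ and $q\in\mathcal X$. The saddle point property gives

$$\Phi_0<\Psi(\alpha)=\mathcal L(x;c,B)\le\mathcal L(q;c,B)\le\Phi_0+\alpha\ell_q(c).$$

Hence $\ell_q(c)>0$, and $c\notin\mathcal H_q$ by Lemma 3.1(c). The pair $(c,B)$ attains $\Phi(\mathcal C,\sigma-\alpha\ell_x)$, so Lemma 2.2 yields

$$\Phi(\mathcal C\cap\mathcal H_q,\ \sigma-\alpha\ell_x)\le\Phi_0+\frac1{60}-\ln\frac98<\Phi_0-\frac1{10}.\qquad∎$$

**Theorem 3.1.** Let Algorithm 3.1 be called with affine monotone mappings $G^j$ and weights $\lambda_j>0$, $j=0,1,\dots$, which may depend on its earlier outputs. Every call terminates and returns a point $x^j\in\mathcal X$. For every $k\ge1$,

$$\sum_{j<k}\lambda_j\big(h(v)+G^j(x^j)\big)^\top(x^j-v)\le\delta,\quad\forall v\in\mathcal X.\tag{8}$$

The first $k$ calls together evaluate $h$ at most

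$$20(\nu+1)\ln\Big(1+\frac{W_k}\delta\Big)+7\tag{9}$$

times, where $W_k=\sum_{j<k}\lambda_j\big(8MD+2D\max_{x\in\mathcal X}\|G^j(x)\|_\infty\big)$.

Suppose in addition that $h(q)$ is a subgradient of a convex function $\psi:\mathcal X\to\mathcal R$ at every $q\in\mathcal X$. Put $\Lambda=\sum_{j<k}\lambda_j$ and $\bar x=\Lambda^{-1}\sum_{j<k}\lambda_jx^j$. Then

$$\Lambda\big(\psi(\bar x)-\psi(v)\big)+\sum_{j<k}\lambda_jG^j(x^j)^\top(x^j-v)\le\delta,\quad\forall v\in\mathcal X.\tag{10}$$

**Proof.** During the first $k$ calls, Lemma 3.1(b) gives $\sigma(z)\le(\delta+W_k)t$ on $\mathcal C_0$. The linear map

$$(t,v,w,s)\mapsto\big(t,v,w,(s+7MDt)/2\big)$$

sends $\mathcal C_0$ onto $\mathcal C_*$, preserves $t$, and has determinant $1/2$. Since $\mathcal C\supset\mathcal C_*$, Lemma 2.1(b) gives

$$\Phi(\mathcal C,\sigma)\ge\Phi\big(\mathcal C_*,(\delta+W_k)t\big)=\Phi(\mathcal C_0,\delta t)-(2\nu+2)\ln\Big(1+\frac{W_k}\delta\Big)-\ln2.$$

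Together with Lemma 3.2, this proves (9) and the termination of every call.

Let $\ell^j_x$ be the form associated with $G^j$. The numbers $\alpha$ used in call $j$ add up to $\lambda_j$, and $x^j$ is the corresponding weighted average of the points $x$. By Lemma 3.1(b) and Jensen's inequality, after $k$ calls we have

$$\sigma(z)\le\delta t-\sum_{j<k}\lambda_j\ell^j_{x^j}(z),\quad\forall z\in\mathcal C_0.$$

Since $\Phi(\mathcal C,\sigma)$ is finite, $\sigma\ge0$ on $\mathcal C$ by Lemma 2.1(a). Therefore

$$\sum_{j<k}\lambda_j\ell^j_{x^j}(z)\le\delta t,\quad\forall z\in\mathcal C.\tag{11}$$

Taking $z=\hat v$ gives (8).

For (10), take $z=(1,v,w,s)$ with $w=h(\bar x)$ and $s=\psi(v)-\psi(\bar x)+w^\top\bar x$. The subgradient inequality gives

$$-MD\le w^\top v\le s\le h(v)^\top(v-\bar x)+w^\top\bar x\le3MD,$$

so $z\in\mathcal C_0$. For every $q\in\mathcal X$, the number $s-w^\top q-h(q)^\top(v-q)$ equals

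$$\big[\psi(v)-\psi(q)-h(q)^\top(v-q)\big]+\big[\psi(q)-\psi(\bar x)-w^\top(q-\bar x)\big]\ge0.$$

Hence $z\in\mathcal C$, and (11) at this point is (10). ∎

**Remark 3.1.** The half-spaces $\mathcal H_q$ come from the affine minorants that define Fitzpatrick's function [14]. Choosing each output so that a potential does not grow is a standard idea in online prediction [16]. The method of [13] also refines an outer approximation of each block under a volume-type potential.

When $\mathcal X$ is a polytope, $\mathcal C$ is polyhedral, with one added constraint per evaluation. The search for $\alpha$ in Step 1 is a convex problem in $(\alpha,\alpha x)$.

We now return to $N$ blocks. For a regularization parameter $\mu\ge0$, put

$$T_\mu(u)=\begin{pmatrix}g(x)-A^\top y\\Ax-b\end{pmatrix}+\mu(u-u^0),\qquad F_\mu(u)=F(u)+\mu(u-u^0).$$

The main case is $\mu=0$. A positive $\mu$ is needed only in Theorem 3.4.

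**Algorithm 3.2 Alternating Direction Method with Block Memory**

**Step 0:** Choose $u^0\in\mathcal U$, $\delta>0$, $\mu\ge0$ and $\beta>0$ with $\beta(L+\|A\|+2\mu)\le1/2$. Give each block its own copy of Algorithm 3.1 with tolerance $\delta/N$. Set $k:=0$.

**Step 1:** Define the block separable affine mapping

$$G^k(x)=g(x^k)-A^\top y^k+\mu(x^k-x^0)+(x-x^k)/\beta.$$

For each $i$, call copy $i$ with $G_i^k$ and $\lambda_k=(1-\beta\mu)^{-k-1}$, and denote its output by $\tilde x_i^k$.

**Step 2:** Compute $\tilde y^k=P_{\mathcal Y}\big[y^k-\beta\big(A\tilde x^k-b+\mu(y^k-y^0)\big)\big]$. With $\tilde u^k=(\tilde x^k,\tilde y^k)$ and $r^k=(r_1^k,r_2^k)=u^k-\tilde u^k$, form

$$d^k=(1-\beta\mu)r^k+\beta\begin{pmatrix}A^\top r_2^k-g(x^k)+g(\tilde x^k)\\0\end{pmatrix}.$$

**Step 3:** Set $u^{k+1}=P_{\mathcal U}[u^k-d^k]$ and $k:=k+1$, and go to Step 1.

**Remark 3.2.** For $\mu=0$, the vectors $r^k$ and $d^k$ have the form of the residual and the direction in [5]. The differences are that $g$ takes the place of $f$ and that Algorithm 3.1 replaces the first projection. The unit correction step is that of Tseng [18]. An iteration uses two values of $g$ and three products with $A$ or $A^\top$.

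**Lemma 3.3.** For all $k\ge0$ and $u=(x,y)\in\mathcal U$,

$$2\beta\big[T_\mu(\tilde u^k)^\top(\tilde u^k-u)-G^k(\tilde x^k)^\top(\tilde x^k-x)\big]\le\|u^k-u\|^2-\|u^{k+1}-u\|^2-\tfrac34\|r^k\|^2.$$

**Proof.** Write $T_\mu(\tilde u^k)=(T_1,T_2)$ and $d^k=(d_1,d_2)$. Substitution gives $\beta(T_1-G^k(\tilde x^k))=d_1$. Applying (4) to $\tilde y^k$ gives $(\beta T_2-d_2)^\top(\tilde y^k-y)\le0$. So the left side is at most $2(d^k)^\top(\tilde u^k-u)$.

By nonexpansiveness,

$$\|u^{k+1}-u\|^2\le\|u^k-d^k-u\|^2=\|u^k-u\|^2-2(d^k)^\top(\tilde u^k-u)+\|d^k-r^k\|^2-\|r^k\|^2.$$

The claim follows because $\|d^k-r^k\|\le\beta(\mu+\|A\|+L)\|r^k\|\le\|r^k\|/2$. ∎

The constants

$$\Gamma=\max_{x\in\mathcal X}\|T_0(x,y^0)\|,\qquad\Theta=2D(4M+\Gamma+3D/\beta)$$

are not used by the method, and they enter our bounds only under a logarithm.

**Lemma 3.4.** For all $k\ge1$ and $u\in\mathcal U$,

$$2\beta\sum_{j<k}\lambda_jF_\mu(u)^\top(\tilde u^j-u)+\lambda_{k-1}\|u^k-u\|^2\le\|u^0-u\|^2+2\beta\delta.\tag{12}$$

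The number $K_i(k)$ of evaluations of $h_i$ in the first $k$ iterations satisfies

$$K_i(k)\le20(n_i+1)\ln\Big(1+\frac{Nk^2\lambda_{k-1}\Theta}\delta\Big)+7.\tag{13}$$

**Proof.** Since $T_0$ is monotone,

$$T_\mu(\tilde u^j)^\top(\tilde u^j-u)\ge T_\mu(u)^\top(\tilde u^j-u)+\mu\|\tilde u^j-u\|^2.$$

Since $\beta\mu\le1/4$, we also have $2\beta\mu\|\tilde u^j-u\|^2\ge\beta\mu\|u^j-u\|^2-\frac12\|r^j\|^2$. Lemma 3.3 therefore gives

$$2\beta\big[T_\mu(u)^\top(\tilde u^j-u)-G^j(\tilde x^j)^\top(\tilde x^j-x)\big]\le(1-\beta\mu)\|u^j-u\|^2-\|u^{j+1}-u\|^2.$$

Multiply by $\lambda_j$ and sum over $j<k$. The right side telescopes. Adding $2\beta$ times (8) for every block, with $v=x_i$, proves (12).

For (13), nonexpansiveness gives $\|\tilde y^j-y^0\|\le\|y^j-y^0\|+\beta\Gamma$. Also $y^{j+1}=\beta\mu y^j+(1-\beta\mu)\tilde y^j$. Hence $\|y^j-y^0\|\le j\beta\Gamma$, and for $j<k$ and $x_i\in\mathcal X_i$,

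$$\|G_i^j(x_i)\|_\infty\le\Gamma+j\beta\|A\|\Gamma+2\mu D+2D/\beta\le k\Gamma+3D/\beta.$$

Thus $W_k\le k^2\lambda_{k-1}\Theta$ in every block, and (9) applies. ∎

**Theorem 3.2.** Let $\mu=0$ and $\bar u^k=\frac1k\sum_{j<k}\tilde u^j$. For all $k\ge1$,

$$F(u)^\top(\bar u^k-u)\le\frac{\|u^0-u\|^2+2\beta\delta}{2\beta k},\quad\forall u\in\mathcal U,\tag{14}$$

and, for every block $i$,

$$K_i(k)\le20(n_i+1)\ln\Big(1+\frac{Nk^2\Theta}\delta\Big)+7.\tag{15}$$

In particular, let $\Omega=LR_x^2+\|A\|R_xR_y$. After a rescaling of the multiplier and with $\delta=\Omega$, the method achieves

$$\operatorname{Gap}(\bar u^k)\le\varepsilon\quad\text{for}\quad k=\lceil3\Omega/\varepsilon\rceil,$$

and (15) holds with $\Theta$ computed for the rescaled problem.

If $f$ is continuous and (3) has a solution, then $\{\bar u^k\}$ is bounded and all its cluster points solve (3).

**Proof.** With $\mu=0$ we have $\lambda_j=1$, so (14) and (15) follow from Lemma 3.4.

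For the gap bound, note the identity

$$F(u)^\top(\bar u-u)=f(x)^\top(\bar x-x)+\bar y^\top(Ax-b)-y^\top(A\bar x-b).$$

Its right side is unchanged if $(A,b)$ is multiplied by $R_y/R_x$ while $\mathcal Y$ and all multipliers are divided by this number. After this rescaling, both radii in (5) equal $R_x$, and $\beta=R_x^2/(2\Omega)$ is admissible. Then (14) gives $\operatorname{Gap}(\bar u^k)\le3\Omega/k$.

Finally, (12) at a solution $u^*$ shows that $\{u^k\}$ is bounded. Since $\tilde y^k=y^{k+1}$ and $\mathcal X$ is compact, $\{\bar u^k\}$ is bounded too. By (14), a cluster point $u^\infty$ satisfies $F(u)^\top(u^\infty-u)\le0$ on $\mathcal U$. Take $u=u^\infty+\tau(u'-u^\infty)$ with $u'\in\mathcal U$, divide by $\tau$, and let $\tau\downarrow0$. This gives (3). ∎

For convex programs, the same iterates also control the objective value.

**Theorem 3.3.** Let $g=0$ and $\mu=0$, and let each $h_i$ be a selection of subgradients of a convex function $\psi_i$. Put $\psi(x)=\sum_i\psi_i(x_i)$. Then, for every $u\in\mathcal U$, the right side of (14) is an upper bound for

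$$\psi(\bar x^k)-\psi(x)+(\bar y^k)^\top(Ax-b)-y^\top(A\bar x^k-b).$$

Suppose further that $\mathcal Y=\mathcal R^m$ and $y^0=0$, and that $x^*$ minimizes $\psi$ on $\{x\in\mathcal X\mid Ax=b\}$ with $\|x^*-x^0\|\le R_x$. Then the rescaled method of Theorem 3.2 satisfies

$$\psi(\bar x^k)-\psi(x^*)+R_y\|A\bar x^k-b\|\le\frac{3\|A\|R_xR_y}k.\tag{16}$$

**Proof.** Here $T_0(\tilde u^j)^\top(\tilde u^j-u)=(\tilde y^j)^\top(Ax-b)-y^\top(A\tilde x^j-b)$. Sum Lemma 3.3 over $j<k$, and add $2\beta$ times (10) for every block. This proves the first claim. For (16), take $L=0$ and $x=x^*$, and maximize over $\|y\|\le R_y$. ∎

If $f$ is Lipschitz continuous, the residual of the last iterate can also be made small, at the cost of a logarithmic factor in the number of iterations.

**Theorem 3.4.** Let $f$ be $L_f$-Lipschitz on $\mathcal X$, and let (3) have a solution $u^*$ with $\|u^0-u^*\|\le R$. For $0<\varepsilon\le R$, put

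$$\mu=\frac\varepsilon{2R},\quad\beta=\frac1{2(L+\|A\|+2\mu)},\quad\delta=\frac{R^2}{2\beta},\quad\kappa=\frac{(2+L_f+\|A\|)R}\varepsilon.$$

Let $k$ be the first index with $\lambda_{k-1}\ge8\kappa^2$. Then $\|e(u^k)\|\le\varepsilon$, and

$$k\le1+4\Big(1+\frac{(L+\|A\|)R}\varepsilon\Big)\ln(8\kappa^2),\qquad K_i(k)\le20(n_i+1)\ln\Big(1+\frac{11Nk^2\kappa^2\Theta}\delta\Big)+7.$$

**Proof.** The mapping $F_\mu$ is continuous and strongly monotone, so VI$(F_\mu,\mathcal U)$ has a solution $u_\mu$. Adding the variational inequalities for $u_\mu$ and $u^*$ and using monotonicity, we get $(u_\mu-u^0)^\top(u^*-u_\mu)\ge0$. Hence $\|u_\mu-u^0\|\le R$. Since $u_\mu=P_{\mathcal U}[u_\mu-F_\mu(u_\mu)]$, it follows that $\|e(u_\mu)\|\le\mu R=\varepsilon/2$.

By (12) at $u=u_\mu$,

$$\|u^k-u_\mu\|^2\le\frac{2R^2}{\lambda_{k-1}}\le\frac{R^2}{4\kappa^2}.$$

The mapping $e$ is $(2+L_f+\|A\|)$-Lipschitz on $\mathcal U$, so $\|e(u^k)\|\le\varepsilon$.

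The bound on $k$ follows from $\lambda_{j-1}\ge\exp(\beta\mu j)$. The bound on $K_i(k)$ follows from (13), because $\lambda_{k-1}\le\frac43\cdot8\kappa^2\le11\kappa^2$. ∎

**Remark 3.3.** Suppose $\mathcal X$ is unbounded, for instance an orthant, and $h$ is bounded on bounded sets. We may intersect $\mathcal X$ with a box containing the ball $\|x-x^0\|\le R_x$. This does not change the gap (5), and the size of the box enters Theorem 3.2 only under the logarithm.

**Remark 3.4.** Different blocks request values at different iterations. Thus (15) bounds the work spent on each $h_i$. It does not give a logarithmic bound on the number of calls to a routine that can only evaluate all blocks together.

## 4 Computational Cost

This section gives exact counts rather than numerical experiments. We first show that neither count in Theorem 3.2 can be improved in order. The two constructions are versions of classical ones [19,20], adapted to our error measure. A method here is any deterministic algorithm whose number of queries is bounded on the class considered.

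**Theorem 4.1.** (a) Let $\mathcal X_i=[-1,1]^\nu$ for all $i$, and let $g=0$, $A=0$ and $b=0$. Suppose that a method returns $\bar x\in\mathcal X$ with $\sup_{x\in\mathcal X}h(x)^\top(\bar x-x)\le\varepsilon$ whenever the Assumptions hold with $M=1$. Then on some instance its numbers of evaluations $K_i$ satisfy

$$\min_iK_i\ge\nu\Big(\log_{64}\frac1\varepsilon-2\Big),\qquad\frac1N\sum_iK_i\ge\nu\Big(\log_{64}\frac N\varepsilon-2\Big).$$

(b) Let $f=0$, $\mathcal X=[-1,1]^n$, $\mathcal Y=\mathcal R^n$, $u^0=0$ and $R_x=R_y=1$. Suppose that a method accesses $A$ only through $k$ products with $A$ or $A^\top$, where $n\ge2k+2$. Then there are $A$ and $b$ such that $\|A\|\le1$, the system $Ax=b$ has a solution of norm one, and the output satisfies $\operatorname{Gap}(\bar u)\ge1/(2k+2)$.

**Proof.** (a) We answer the queries of each block separately. For signs $s_{jl}=\pm1$, with $1\le j\le\nu$ and $l\ge1$, define

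$$c_j^1=0,\qquad c_j^{l+1}=c_j^l-s_{jl}4^{-l},\qquad a_l=\tfrac47\,8^{-l},\qquad\varphi_{jl}(v)=a_l+2^{-l}\big(|v_j-c_j^{l+1}|-4^{-l}\big).$$

The triangle inequality gives $\varphi_{j,l+1}\le(a_l+\varphi_{jl})/2$. By induction,

$$\varphi_{jl'}\le\max\{a_l,\varphi_{jl}\}\quad\text{for all }l'>l.\tag{17}$$

Each query fixes one sign. At a query $v$, let $l$ be the lowest level that has a free sign. Among the free indices at that level, choose $j$ maximizing $|v_j-c_j^l|$, and fix $s_{jl}$ so that $s_{jl}(v_j-c_j^l)\ge0$. Then

$$\varphi_{jl}(v)=a_l+2^{-l}|v_j-c_j^l|\ge a_l.$$

By the choice of $j$ and by (17), no function fixed later exceeds this value at $v$.

We answer with the derivative of the earliest fixed function that is maximal at $v$, using the value $0$ at its kink. We treat the output $\bar x_i$ as one last query. All answers then agree with the subgradient selection $h_i$, defined by the same rule, of the maximum $\psi_i$ of the $K_i+1$ fixed functions.

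Let $J=\lceil(K_i+1)/\nu\rceil\le K_i/\nu+1$, so that $\psi_i(\bar x_i)\ge a_J$. Complete the signs of level $J$ arbitrarily and put $c=c^{J+1}\in\mathcal X_i$. For $l\le J$ we have $|c_j-c_j^{l+1}|\le4^{-l}/3$, so $\varphi_{jl}(c)\le(\frac47-\frac23)8^{-l}$. Hence $\psi_i(c)<0$.

Put $\tau=a_J/2$ and $v=\bar x_i+\tau(c-\bar x_i)$. The function $\psi_i$ is $\frac12$-Lipschitz in the maximum norm, so $\psi_i(v)\ge a_J-\tau=\tau$. Therefore

$$h_i(v)^\top(\bar x_i-v)=\frac\tau{1-\tau}\,h_i(v)^\top(v-c)\ge\tau\big(\psi_i(v)-\psi_i(c)\big)\ge\tau^2\ge64^{-K_i/\nu-2}.$$

Summing over the blocks gives $\sum_i64^{-K_i/\nu-2}\le\varepsilon$. The first claim is immediate, and the second follows from Jensen's inequality.

(b) Put $J=k+1$, fix a unit vector $q_1$, and set

$$b=\frac{q_1}{2\sqrt J},\qquad A=\frac12\sum_{j=1}^J(q_j-q_{j+1})p_j^\top,\qquad q_{J+1}=0.$$

The orthonormal systems $p_1,\dots,p_J$ and $q_1,\dots,q_J$ are chosen during the run. After query $j\le k$, choose $p_j$ and $q_{j+1}$ orthogonal to the first $j$ query vectors. The answer to that query then involves only vectors already chosen. At the end, choose $p_J$ orthogonal to all the queries and to $\bar x$. These choices are possible because $n\ge2J$.

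We have $\|A\|\le1$, and the unit vector $x^*=J^{-1/2}\sum_jp_j$ solves $Ax=b$. The coordinates of $A\bar x-b$ along $q_1,\dots,q_J$ add up to $-1/(2\sqrt J)$, so $\|A\bar x-b\|\ge1/(2J)$. Testing (5) with $u=(x^*,y)$, $\|y\|\le1$, gives $\operatorname{Gap}(\bar u)\ge\|A\bar x-b\|$. ∎

On the class in (a), Theorem 3.2 with $L=1$, $x^0=0$ and $R_x=\sqrt n$ uses $O(\nu\log(N\nu/\varepsilon))$ values per block. This matches the lower bound on the average, up to an absolute constant, whenever $\varepsilon\le1$ and $N/\varepsilon\ge\max\{\nu,64^3\}$. On the class in (b), Theorem 3.2 gives a gap of order $1/k$, which also matches.

**Example 4.1.** The test mapping in [4,5] is an affine monotone mapping plus the separable term $h_i(x_i)=\rho\arctan(x_i-2)$, and its feasible set lies in $[0,10]^5$. The step size allowed by [5] decreases like $1/\rho$. In Theorem 3.2, with $g$ the affine part, the step size and the iteration bound do not depend on $\rho$. Each $h_i$ is evaluated $O(\log((2+\rho)/\varepsilon))$ times for $\varepsilon\le1$.

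**Example 4.2.** Let $N\ge2$ agents on a connected graph minimize $\frac1N\sum_i\psi_i$ over a common convex body in $\mathcal R^\nu$ of diameter $R$. Suppose that each $\psi_i$ is convex and has subgradients of Euclidean norm at most $M$.

Give each agent a copy of the variable, and let $A$ be the block incidence matrix, so that one product is one round of communication. Let $s$ be the smallest positive singular value of $A$, and put $\chi=\|A\|^2/s^2$. If $v$ is the mean of the blocks of $\bar x^k$, then

$$\sum_i\psi_i(v)\le\psi(\bar x^k)+\frac{M\sqrt N}s\,\|A\bar x^k\|.$$

Apply (16) with $R_x=R\sqrt N$ and $R_y=M\sqrt N/s$. The objective error at $v$ is then at most $3\sqrt\chi MR/k$. So the method needs $O(\sqrt\chi MR/\varepsilon)$ rounds, the same order as in [9,10]. Each agent computes $O(\nu\log(1/\varepsilon))$ subgradients as $\varepsilon\to0$, compared with $O(1/\varepsilon^2)$ there.

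## 5 Conclusions

For a bounded monotone mapping on a compact convex set, a sequence of sub-VIs with known affine monotone terms can be solved, in the cumulative sense of (8), with logarithmically many function values. For structured variational inequalities of the form (1), this gives a single method with $O(1/\varepsilon)$ matrix-vector products and $O(n_i\log(1/\varepsilon))$ values of each block. We have not analyzed inexact solution of the auxiliary convex programs or tested the method numerically. The method is intended for problems in which a value of $h_i$ costs much more than such a program.
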